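# Typical Message-Passing Neural Networks Cannot Be Verified Formally

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal verification of graph-classifier Message Passing Neural Networks (MPNN) is undecidable, but the known proofs write a program into the weights. We show that undecidability is a property of the typical individual network. Fix the depth and draw Gaussian weights. With probability tending to one as width and label dimension grow, every sufficiently fine rounding of the resulting network has an undecidable verification problem of its own. No algorithm decides, given a convex polytope of node labels, whether the output stays on one side of a fixed threshold on all cycles labelled from that polytope. If finite unions of polytopes are allowed, three label dimensions suffice, and the conclusion holds for all weights outside an algebraic hypersurface, subject to a non-triviality condition. With sum readout, one cannot even distinguish a bounded from an unbounded worst case. For the same fixed networks, verification is PSPACE-hard over labels of bounded precision and coNP-complete on a given graph.

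## 1 Introduction

Graph Neural Networks (GNN) accept inputs of any size, so a safety guarantee for a GNN should cover all sizes. Sälzer and Lange (2023) proved that no algorithm decides such guarantees for all graph classifiers of the MPNN model (Gilmer et al., 2017). Their proof compiles an instance of an undecidable problem into the weights, as do the later undecidability proofs in this area.

A user of a verifier has a narrower task. The user has one network, whose weights were not designed by anybody, and asks many questions about it. The known theorems allow for the possibility that almost every network has its own verification algorithm. For classical neural networks (NN), fixing the network does remove the hardness. Their reachability problem is NP-complete (Katz et al., 2017), yet a fixed NN has a constant number of linear regions and is verified in polynomial time by linear programming.

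This work shows that graph classifiers behave in the opposite way: *a typical MPNN, taken by itself, has an undecidable verification problem*. We do not choose or modify any weight. The input specifications only say that the graph is a cycle and that all labels lie in one convex polytope. They relate no two labels to each other, so all communication between nodes is done by the given network.

The cause is local. Near a label at which a first-layer neuron switches on, the output of an MPNN on a cycle is governed, in suitable linear coordinates $(p,q,r)$ for the labels, by
$$\sum_v \big(r_v+|q_{v-1}+q_{v+1}-p_v|\big).$$
The weights only determine the coordinates. We prove that this single expression can check the computations of every Turing machine, and that typical networks contain it.

Section 2 fixes notation and Section 3 states the results. Section 4 proves undecidability from a local condition on the network, and Section 5 shows that this condition is typical. Section 6 discusses the scope of the results. Two technical arguments are in Appendix A.

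### 1.1 Related Work

The closest work is Sälzer and Lange (2023), who also show that node classifiers are verifiable on graphs of bounded degree. Sälzer (2026) shows NEXPTIME-hardness in that setting. Benedikt et al. (2024) prove undecidability for node classifiers on unbounded degree and for bounded activations with global readout. Decidable cases arise from truncated activations (Benedikt et al., 2024; Nunn et al., 2024) and from quantisation (Chernobrovkin et al., 2025). Kuusisto and Lutz (2026) give a survey. All these lower bounds use networks built for the reduction.

Single recurrent networks with undecidable behaviour are known (Siegelmann and Sontag, 1995; Bournez et al., 2026), but they too are built by hand. Soltanalian (2026) shows that hardness of NN verification survives noise added to adversarially chosen weights. In other settings, requiring robustness to noise restores decidability (Asarin and Bouajjani, 2001). We know of no earlier undecidability result for a fixed network with random or generic weights.

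Several ingredients of our proofs come from elsewhere. Encoding a tape by planar affine maps is due to Moore (1990) and Koiran et al. (1994). Recurrences $q_{v-1}+q_{v+1}=F(q_v)$ are familiar from the Frenkel–Kontorova model (Aubry and Le Daeron, 1983). Amplifying a tiny halting-dependent energy by repetition is used by Bausch et al. (2020). Forcing integrality by a concave penalty goes back to Raghavachari (1969). The wide-network limit in Appendix A.2 is standard (Cho and Saul, 2009; Daniely et al., 2016).

## 2 Preliminaries

**Graphs.** Graphs are finite and undirected, and each node $v$ has a label $L(v)\in\mathbb R^n$. We call $n$ the *label dimension*. The nodes of a cycle of length $\ell\ge3$ are the elements of $\mathbb Z/\ell\mathbb Z$.

**Message passing neural networks.** Let $\operatorname{re}(x)=\max(0,x)$. An MPNN $N$ with $k\geq1$ rounds computes $x_v^0=L(v)$ and
$$x_v^i=N_i\Big(x_v^{i-1},\sum_{u\in\mathrm{Neigh}(v)}x_u^{i-1}\Big),$$
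where each $N_i$ consists of one or more fully connected ReLU layers. The output $N(G)$ is $N_r(\sum_v x_v^k)$ under *sum readout* and $N_r(\frac1{|V|}\sum_v x^k_v)$ under *mean readout*. Here $N_r$ consists of zero or more fully connected ReLU layers followed by an affine map to $\mathbb R$.

We number all ReLU layers $1,\dots,D$ in order of evaluation and call them *hidden layers*. An *architecture* fixes everything except the vector $\theta$ of weights and biases. The network is *rational* if $\theta$ is. Neuron $j$ of hidden layer 1 has the preactivation
$$a_j\cdot L(v)+b_j\cdot\sum_{u\in \mathrm{Neigh}(v)}L(u)+\beta_j .$$

**The profile.** On a cycle whose labels all equal $x$, all nodes compute the same vectors. Hence $N$ collapses to a classical NN $N^\circ$ with input $x$, in which each neighbour sum is replaced by twice the node's own vector. Under mean readout, $N^\circ$ ends with $N_r^\circ:=N_r$. Under sum readout, it ends with the network $N_r^\circ$ obtained from $N_r$ by deleting all biases. The function $e(x)$ computed by $N^\circ$ is the *profile* of $N$. It is the output on uniformly labelled cycles, or, under sum readout, the limit of the output per node.

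Put $d_j=a_j+2b_j$ and $H_j=\{x: d_j\cdot x+\beta_j=0\}$. For a set $J$ of first-layer neurons, put $H_J=\bigcap_{j\in J}H_j$. Let $J(x)$ be the set of all neurons of $N^\circ$ with preactivation zero at $x$. A neuron is *active* if its preactivation is positive. A label $x$ is *alive* if every hidden layer of $N^\circ$ has an active neuron at $x$.

**Specifications.** Let $\mathcal X_{\mathsf{conv}}$ be the class of bounded, full-dimensional, rational convex polytopes in $\mathbb R^n$, given by linear inequalities. Let $\mathcal X_{\mathsf{union}}$ be the class of their finite unions. A set $X$ specifies as valid inputs the *$X$-cycles*, meaning the cycles with all labels in $X$. An output specification $\psi$ has the form $y\ge t$ or $y\le t$ with a rational *threshold* $t$.

**Formal verification of a single network.** For a rational $N$, define
$$\mathrm{Safe}(N,\psi,\mathcal X)=\{X\in\mathcal X : N(G)\models\psi\text{ for all $X$-cycles }G\}.$$
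In the terminology of Sälzer and Lange, these are adversarial robustness properties. A violated property has a rational counterexample, so this set is in $\Pi_1$, the class of complements of recursively enumerable sets. We call $N$ *unverifiable over $\mathcal X$* if the set is $\Pi_1$-complete for some fixed $\psi$.

## 3 Overview of Results

Throughout, $m_0$ is an absolute constant, defined in Section 4.1. A *Gaussian initialisation* draws all parameters independently from centred Gaussians. The variances are positive and constant within each weight matrix and each bias vector, and otherwise arbitrary.

**Theorem 1 (Section 5).** *Fix $D$. Consider an architecture with label dimension $n$, with $D$ hidden layers of width $w$, and with either readout, under a Gaussian initialisation. Let $M=\min(n,w)$.*

1. *There is an open set of parameters, of probability tending to $1$ as $M\to\infty$, in which every rational network is unverifiable over $\mathcal X_{\mathsf{conv}}$. Under mean readout, the threshold can be taken to be $0$.*
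2. *Under mean readout, if the threshold may depend on the network and $M\ge 4m_0$, there is such a set of probability at least $1-(D+4)2^{-M/2}$.*

Since the set is open, all sufficiently fine roundings of its members belong to it. Threshold $0$ asks whether a binary classifier puts all valid inputs in a given class.

The second result needs no distribution and no large width.

**Theorem 2 (Section 5).** *For every architecture with $n\ge3$ there is a non-zero polynomial $Q$ with the following property. A rational network with $Q(\theta)\ne0$ is unverifiable over $\mathcal X_{\mathsf{union}}$ if, for some first-layer neuron $j$,*

- *(a) the readout is the mean and $e$ is not constant on $H_j$, or*
- *(b) $H_j$ contains a segment of alive labels at whose ends $e$ has opposite signs.*

Some condition of this kind is necessary, because for $D\ge2$ an open set of parameters gives constant networks.

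Both theorems rest on a local criterion. Suppose that $J=J(x)$ contains only first-layer neurons. Then the output of $N^\circ$ is locally an affine function of the outputs of layer 1. Let $2c_j$ be the coefficient of neuron $j$ in this function. Let $A$ be the set of active first-layer neurons, and put
$$g=\sum_{j\in A}2c_jd_j+\sum_{j\in J}c_jd_j .$$

**Definition 1.** A label $x$ is a *crease of order $m\ge0$*, at *level* $e(x)$, if

- (C1) $J=J(x)$ contains only first-layer neurons;
- (C2) the $2|J|+1$ vectors $g$ and $a_j,b_j$ for $j\in J$ are linearly independent;
- (C3) there are distinct $j_0,\dots,j_m\in J$ with $c_{j_0}\neq0$ and $c_{j_0}c_{j_i}<0$ for $1\le i\le m$;
- (C4) under sum readout, $e(x)=0$.

A proposed crease is checked by one forward pass, one backward pass and a rank computation.

**Theorem 3 (Section 4).** *Let $N$ be rational with a rational crease $x^*$ of order $m$. Let $\mathcal X=\mathcal X_{\mathsf{conv}}$ if $m\ge m_0$, and $\mathcal X=\mathcal X_{\mathsf{union}}$ otherwise. Then $N$ is unverifiable over $\mathcal X$, even for sets $X$ inside any fixed neighbourhood of $x^*$. More precisely, possibly after replacing $N$ by $-N$:*

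1. *Under mean readout, it is $\Pi_1$-hard to decide whether $N\ge e(x^*)$ on all $X$-cycles.*
2. *Under sum readout, there is a constant $C$ such that it is $\Pi_1$-hard to distinguish the case that $N\ge-C$ on all $X$-cycles from the case that $N$ takes every value below $-C$ on $X$-cycles.*

Part 2 excludes approximating the worst case to any finite error. It also makes output reachability undecidable for the fixed network and a fixed equality $y=t$.

**Example 1.** The network with two neurons and mean readout given by
$$N(G)=-1+\frac1{|V|}\sum_v\Big(2\operatorname{re}\Big(\sum_{u\in\mathrm{Neigh}(v)}L(u)_2-L(v)_1\Big)+\operatorname{re}\big(L(v)_3+1\big)\Big)$$
has a crease of order $0$ at $x^*=0$. It is therefore unverifiable over $\mathcal X_{\mathsf{union}}$.

A $\Pi_1$-complete set is not recursively enumerable, which gives the following.

**Corollary 1.** *For each network in Theorems 1–3, every sound proof system with mechanically checkable proofs fails to prove some true safety property of that network.*

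Bounding the inputs restores decidability, but the fixed network remains hard to verify.

**Corollary 2 (Section 4).** *For each network in Theorems 1–3, with the corresponding class $\mathcal X$ and suitable fixed output specifications:*

1. *Verification is PSPACE-hard if labels are restricted to $2^{-b}\mathbb Z^n$, with $b$ given in unary.*
2. *Verification is coNP-complete if the cycle is given and only its labels vary.*

## 4 The Impossibility of Formally Verifying an MPNN With a Crease

A *chain* over a set $Y\subseteq\mathbb R^3$ is a cyclic sequence of $\ell\geq3$ points $z_v=(p_v,q_v,r_v)\in Y$. The *defect* of node $v$ is $|q_{v-1}+q_{v+1}-p_v|$, and
$$\mathrm{cost}(z)=\sum_v\big(r_v+|q_{v-1}+q_{v+1}-p_v|\big).$$
We first reduce acceptance of Turing machines to the existence of a chain of negative cost. We then make the set of allowed points convex, and finally realise the cost inside the given network.

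### 4.1 From Turing Machines to Chains

We present a one-sided tape as two stacks. The symbols are $\Gamma=\{2,4,\dots,B-2\}$ for an even $B\geq4$, together with the blank $0$. Initially the left stack is empty, and the right stack holds the input $\omega\in\Gamma^*$ followed by blanks. Each instruction has a source state and a target state, and is of one of two kinds.

- A *right instruction* pops $s\in\Gamma\cup\{0\}$ from the right stack and pushes $s'\in\Gamma$ onto the left stack.
- A *left instruction* pops $s\in\Gamma$ from the left stack and pushes $s'\in\Gamma$ onto the right stack.

Three instructions suffice for one step of an ordinary one-tape machine. The *space* of a run is the maximum of $|\omega|$ and all heights of the left stack.

Fix a nondeterministic machine $U$ of this kind that is universal with polynomial overhead in time and space. It has one accepting state. In this state it may keep moving right, so accepting runs can be prolonged at will.

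Encode a stack $s_1s_2\cdots$, top first, by $\mathrm{val}(s_1s_2\cdots)=\sum_i s_iB^{-i}$. Put
$$\gamma=\frac1{4B^2},\qquad I_0=[0,\gamma],\qquad I_s=\Big[\frac sB,\frac{s+1}B\Big]\quad(s\in\Gamma).$$
These intervals have pairwise distance at least $1/B$. An empty or all-blank stack has value $0$. A stack with top $s\in\Gamma$ has its value in $I_s$, at least $\gamma$ below the right end.

An instruction maps the values $(x,y)$ of the left and right stack to $(x/\mu+\alpha,\ \mu y+\alpha')$. Here $(\mu,\alpha,\alpha')$ is $(B,s'/B,-s)$ for a right instruction and $(1/B,-s,s'/B)$ for a left instruction.

**Lemma 1.** *From $\omega$ one can compute in polynomial time rational polytopes in $\mathbb R^3$, called tiles, whose number and common bounding box do not depend on $\omega$, such that their union $Y_\omega$ has the following properties.*

1. *Suppose $U$ has an accepting run on $\omega$ with $T$ steps and space $S$. Then for each $\varepsilon\in[0,\gamma B^{-S}]$ there is a chain over $Y_\omega$ of length $3T+3$ and cost $-\varepsilon/(4B)$. Each entry varies continuously with $\varepsilon$ inside a fixed tile.*
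2. *If $U$ does not accept $\omega$, every chain over $Y_\omega$ has non-negative cost.*

*Proof.* Add a formal *reset* instruction $\rho$ leading from the accepting state to the initial state. Each instruction $\iota$, including $\rho$, gets three *colours* $(\iota,1),(\iota,2),(\iota,3)$. The second component is the *phase*. The *control graph* has the edges $(\iota,1)\to(\iota,2)\to(\iota,3)$. It also has the edge $(\iota,3)\to(\iota',1)$ whenever $\iota'$ starts in the state where $\iota$ ends.

Each colour $\chi$ has a polytope $Z_\chi$ of triples $(\pi,\xi,r)$, given by the following table, where $\iota\ne\rho$.

| colour | $\xi$ | $\pi$ | $r$ |
|---|---|---|---|
| $(\iota,1)$ | in $I_s$ (right instruction) or $[0,1]$ (left instruction) | $-\mu\xi$ | $0$ |
| $(\iota,2)$ | in $[-B-1,0]$ | $\alpha-\xi/\mu$ | $0$ |
| $(\iota,3)$ | in $[0,1]$ | $\alpha'-\mu(\xi-\alpha)$ | $0$ |
| $(\rho,1)$ | in $[0,1]$ | in $[0,1]$ | $0$ |
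| $(\rho,2)$ | $0$ | in $[0,1]$ | $0$ |
| $(\rho,3)$ | $0$ | $\mathrm{val}(\omega)+\varepsilon$ | $-\varepsilon/(4B)$ |

In the last row, $\varepsilon$ ranges over $[0,\gamma B^{-|\omega|}]$.

Let $R$ be an integer bound on all $|\pi|$ and $|\xi|$ that is independent of $\omega$. Give the colours distinct codes $\kappa(\chi)$ of the form $(3R+1)2^i$. For every path $\chi^-\to\chi\to\chi^+$ of the control graph, take the tile
$$\big\{\big(\kappa(\chi^-)+\kappa(\chi^+)+\pi,\ \kappa(\chi)+\xi,\ r\big):(\pi,\xi,r)\in Z_\chi\big\}.$$

For part 1, let $\iota_0,\dots,\iota_{T-1}$ be the run. After $i$ steps, let $(x_i,y_i)$ be the stack values and $h_i$ the height of the left stack. Put $\tilde y_i=y_i+\varepsilon B^{h_i}$. Then $\tilde y_{i+1}=\mu_i\tilde y_i+\alpha'_i$ and $0\le\tilde y_i-y_i\le\gamma$. Define the chain as follows.

- Node $0$ has colour $(\rho,3)$ and parameter $\varepsilon$.
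- For $i<T$, nodes $3i+1,3i+2,3i+3$ have the three colours of $\iota_i$, with $\xi$-values $\tilde y_i$, $-\mu_i\tilde y_i-x_i$ and $x_{i+1}$.
- The last two nodes have colours $(\rho,1)$ and $(\rho,2)$, with $\xi$-values $\tilde y_T$ and $0$.

Substitution shows that $\pi_v=\xi_{v-1}+\xi_{v+1}$ complies with the table at every node. So all defects vanish and the cost is $-\varepsilon/(4B)$.

Part 2 is proved in Appendix A.1. The idea is that the reward $\varepsilon$ is also written on the tape, where it grows as the head advances. The narrow interval $I_0$ stops the head after about $\log_B(1/\varepsilon)$ cells. Corrupting any of these cells costs more than the reward. ∎

Let $m_0\ge1$ be an integer such that the number of tiles is at most $2^{m_0}$.

### 4.2 From Unions to Convex Sets

Index the tiles as $Y_\tau$ with $\tau\in\{-1,1\}^{m_0}$, allowing repetitions. Let $\Lambda$ be an integer bound on the $\ell_1$-diameter of their bounding box. Let $P_\omega\subseteq\mathbb R^{3+m_0}$ be the convex hull of the sets $Y_\tau\times\{\tau\}$. For a cyclic sequence of points $(z_v,\zeta_v)\in P_\omega$, put
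$$\mathrm{cost}'(z,\zeta)=\mathrm{cost}(z)+\Lambda\sum_v\sum_{i}(1-|\zeta_{v,i}|).$$

**Lemma 2.** *Both parts of Lemma 1 hold for sequences over $P_\omega$, with $\mathrm{cost}'$ in place of $\mathrm{cost}$.*

*Proof.* For part 1, append to each entry the index of its tile.

For part 2, write a point of $P_\omega$ as a convex combination $(z,\zeta)=\sum_\tau\nu_\tau(z_\tau,\tau)$ with $z_\tau\in Y_\tau$. Choose a sign vector $\sigma$ with $\sigma_i\zeta_i=|\zeta_i|$ for all $i$. Then
$$\sum_i(1-|\zeta_i|)=\sum_\tau\nu_\tau\sum_i(1-\sigma_i\tau_i)\ge2(1-\nu_\sigma),\qquad \|z-z_\sigma\|_1\le\Lambda(1-\nu_\sigma).$$
Replacing one entry $z$ of a chain by $z_\sigma$ changes its cost by at most $2\|z-z_\sigma\|_1$. Doing so at every node gives a chain over $Y_\omega$ whose cost is at most the original value of $\mathrm{cost}'$. ∎

### 4.3 From Chains to a Given MPNN

Let $x^*$ be a rational crease of the rational network $N$, with associated $J$, $c_j$ and $g$. For a cycle with labels $x^*+u_v$, define
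$$E(u)=\sum_v\Big(g\cdot u_v+\sum_{j\in J}c_j\,\big|a_j\cdot u_v+b_j\cdot(u_{v-1}+u_{v+1})\big|\Big).$$

**Lemma 3.** *There are rational constants $\eta>0$, $C$, $c^*$ and $\ell_0$ such that the following holds for every cycle $G$ of length $\ell$ with all $\|u_v\|_\infty\le\eta$.*

1. *Under mean readout, $N(G)=e(x^*)+E(u)/\ell$.*
2. *Under sum readout, $|N(G)-E(u)|\le C$, and $N(G)=E(u)+c^*$ if $\ell\ge\ell_0$.*

*Proof.* Every preactivation at $v$ is a continuous function of $u_{v-k},\dots,u_{v+k}$, and this function does not depend on $v$ or $\ell$. So for small $\eta$, all message-passing neurons outside $J$ have at every node the sign they have at $x^*$. The same holds for the neurons of $N_r^\circ$, evaluated at the average $\bar x$ of the vectors $x^k_v$. Their preactivations stay bounded away from $0$.

Each message-passing hidden layer after the first therefore acts affinely. On a cycle, the average of the neighbour sums is twice the average of the node vectors. Hence the averages of consecutive hidden layers are related by the affine maps that $N^\circ$ applies near $x^*$. It follows that $N_r^\circ(\bar x)-e(x^*)$ is the sum, over first-layer neurons $j$, of $2c_j$ times the average change in the output of $j$.

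Put $f_{v,j}=a_j\cdot u_v+b_j\cdot(u_{v-1}+u_{v+1})$. The change at node $v$ is $f_{v,j}$ for $j\in A$, is $(f_{v,j}+|f_{v,j}|)/2$ for $j\in J$, and is $0$ otherwise. Since $\sum_vf_{v,j}=d_j\cdot\sum_vu_v$, we obtain
$$N_r^\circ(\bar x)=e(x^*)+E(u)/\ell .$$
This proves part 1.

Under sum readout, $N_r^\circ$ is positively homogeneous and $e(x^*)=0$, so $N_r^\circ(\ell\bar x)=E(u)$. As ReLU is Lipschitz, restoring the biases changes each preactivation and the output by a bounded amount. This gives $C$. For large $\ell$, restoring the biases changes no sign. On the resulting fixed activation pattern, $N_r-N_r^\circ$ is a rational constant $c^*$. ∎

**Proof of Theorem 3.** Negating $N$ if necessary, assume $c_{j_0}>0$. If $m\ge m_0$, we use only $j_0,\dots,j_{m_0}$ and set $m=m_0$. Otherwise we set $m=0$, and read $P_\omega$ as $Y_\omega$ and $\mathrm{cost}'$ as $\mathrm{cost}$.

By (C2), there is a rational affine map $\Theta:(p,q,r,\zeta)\mapsto u\in\mathbb R^n$ such that
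$$c_{j_0}a_{j_0}\cdot u=-p,\qquad c_{j_0}b_{j_0}\cdot u=q,\qquad g\cdot u=r+\Lambda m,\qquad c_{j_i}a_{j_i}\cdot u=\Lambda\zeta_i\quad(1\le i\le m),$$
and all remaining products $a_j\cdot u$ and $b_j\cdot u$ with $j\in J$ vanish. Since $c_{j_i}<0$ for $i\geq1$, applying $\Theta$ at every node gives $E=\mathrm{cost}'$.

To make the specification full-dimensional, let
$$W=\Big\{u:\ \|u\|_\infty\le1,\quad g\cdot u\ge\sum_{j\in J}|c_j|\big(|a_j\cdot u|+2|b_j\cdot u|\big)\Big\}.$$
This rational polytope contains $0$ and, by (C2), has interior points. By the triangle inequality, adding an element of $W$ to one $u_v$ never decreases $E$. Define
$$X_\omega=x^*+\lambda\big(\Theta(P_\omega)+W\big)\in\mathcal X.$$
Here $\lambda>0$ is rational and so small that all $X_\omega$ lie in the prescribed neighbourhood and within $\eta$ of $x^*$. Such a $\lambda$ exists because the sets $P_\omega$ are uniformly bounded. The dimension is fixed, so inequalities for $X_\omega$ are computable in polynomial time.

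The function $E$ is positively homogeneous. By Lemmas 1 and 2, if $U$ does not accept $\omega$, then $E\ge0$ on all $X_\omega$-cycles. If $U$ accepts $\omega$, some $X_\omega$-cycle has $E=-\lambda\varepsilon/(4B)<0$. With Lemma 3, this proves part 1.

Under sum readout, non-acceptance gives $N\ge-C$. In case of acceptance, repeat the label sequence of the cycle above many times around a longer cycle. This multiplies $E$ by the number of repetitions, so $N$ becomes arbitrarily negative. Shrinking $\varepsilon$ to $0$ on the long cycle moves $N$ continuously to a value of at least $-C$. Thus every value below $-C$ occurs. ∎

**Proof of Corollary 2.** The networks of Theorems 1 and 2 have rational creases, as shown in Section 5, so the construction above applies to them too.

For part 1, take a language in PSPACE. From an instance, compute $\omega$ and a polynomially bounded $S$ such that $U$ accepts $\omega$ in space $S$ and time $2^S$ if the instance is positive, and does not accept $\omega$ otherwise. In the negative case, $E\ge0$ on all $X_\omega$-cycles.

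In the positive case we have a cycle of length $O(2^S)$ with $E=-\lambda\gamma B^{-S}/(4B)$, each of whose labels $x$ satisfies $x+\lambda W\subseteq X_\omega$. Since $W$ is convex and contains both $0$ and a ball, for large $b$ the set $x+\lambda W$ contains a point of $2^{-b}\mathbb Z^n$ at distance $O(2^{-b})$ from $x$. Moving all labels to such points changes $E$ by $O(2^{S-b})$. So a suitable $b=O(S)$ keeps $E$ negative. Under sum readout, repeat the cycle as before.

For part 2, treat a language in NP in the same way, and prolong accepting runs to a polynomial length $T\ge\ell_0$. Ask about the cycle of length $3T+3$, with threshold $e(x^*)$ under mean readout and $c^*$ under sum readout. This gives coNP-hardness. For membership, a violation is found by guessing a polytope for each node and all activation patterns, and then solving a linear program. ∎

## 5 Typical MPNN Have Creases

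In this section parameters are real, and "almost all" refers to Lebesgue measure.

**Lemma 4.** *Having a crease of order $m$ is an open condition on $\theta$, and a rational network with such a crease has a rational one. The same holds for creases of order $m$ at level $0$.*

*Proof.* Fix the activation pattern of a crease $x$. Near $x$ in $H_J$, the profile agrees with an affine function whose coefficients are polynomials in $\theta$ and whose gradient is $\sum_{j\in A}2c_jd_j$. By (C2), this gradient and the $d_j$ with $j\in J$ are linearly independent. So the linear equations defining $H_J$, together with $e=0$ where required, keep a solution near $x$ when $\theta$ is perturbed. If $\theta$ is rational, they have rational solutions arbitrarily near $x$. All other conditions in Definition 1 are open. ∎

**Lemma 5.** *For almost all $\theta$, every alive label $x$ with (C1) and $2|J(x)|+1\le n$ satisfies (C2) and has $c_j\ne0$ for all $j\in J(x)$.*

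*Proof.* Fix one of the finitely many activation patterns. The number $2c_j$ is a sum of products of weights of $N^\circ$, one for each path from $j$ to the output through active neurons. Such paths exist because $x$ is alive. So $c_j$ is a polynomial in $\theta$ that is positive when all weights after layer 1 are positive.

Take such weights. Let the $a_j,b_j$ with $j\in J$ be the first $2|J|$ unit vectors. For $j$ in the non-empty set $A$, let $a_j$ be the next unit vector and $b_j=0$. Then (C2) holds, so a maximal minor of the vectors in (C2) is a non-zero polynomial in $\theta$. Finitely many non-zero polynomials vanish only on a null set. ∎

**Lemma 6.** *Fix a set $J$ of first-layer neurons, a number $t$, and a non-degenerate segment $\Sigma\subseteq H_J$ that depends measurably on $(a_j,b_j,\beta_j)_{j\in J}$ only. For almost all $\theta$ for which all of $\Sigma$ is alive, only finitely many $x\in\Sigma$ have $J(x)\ne J$, and these satisfy $e(x)\ne t$.*

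*Proof.* Choose the parameters layer by layer, starting with those of $J$, and apply Fubini's theorem. For almost every value of its bias, a first-layer neuron outside $J$ has at most one zero on $\Sigma$.

The input of a later hidden layer is non-zero along $\Sigma$ and affine on each of finitely many pieces. For almost all weights, each preactivation is non-zero at the midpoint of each piece, and so has finitely many zeros.

The resulting finite set does not depend on the output weights, and the last hidden layer is non-zero at each of its points. Hence $e\ne t$ at these points for almost all output weights. ∎

**Proof of Theorem 2.** In case (a), $H_j$ contains a segment on which the activation pattern is constant and $e$ is not. This segment is alive, since a hidden layer without active neurons would make $e$ constant. Let $t$ be a rational number strictly between the values of $e$ at its ends. In case (b), take the given segment and $t=0$.

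These properties survive small moves of the ends within $H_j$. So we may take the ends to be orthogonal projections of rational points onto $H_j$. This leaves countably many choices of $j$, $t$ and the segment, and for almost all $\theta$ Lemma 6 applies to all of them. The intermediate value theorem then gives an alive $x$ with $e(x)=t$ and $J(x)=\{j\}$. By Lemma 5, $x$ is a crease of order $0$.

Thus the parameters that satisfy (a) or (b) but have no crease form a null set. By the Tarski–Seidenberg theorem, this set is defined by a Boolean combination of sign conditions on non-zero polynomials. It has no interior, so it lies in the zero set of the product $Q$ of these polynomials. Lemma 4 and Theorem 3 finish the proof. ∎

For convex specifications we need several neurons that switch at the same label, with coefficients of both signs. Consider the setting of Theorem 1, and let $J$ consist of the first $s$ neurons of layer 1. Let $\Omega$ be the event that some alive $x$ has $J(x)=J$. Let $\Omega_0$ be the event that some such $x$ also has $e(x)=0$.

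**Lemma 7.** *Let $2m_0-1\le s\le(n-1)/2$. The probability that $\Omega_0$ holds but there is no crease of order $m_0$ at level $0$ is at most $2^{1-s}$. Under mean readout, the same bound holds for $\Omega$ and creases at any level.*

*Proof.* Among the activation patterns of the labels witnessing the event, take the first in some fixed order. Consider its coefficients $c_1,\dots,c_s$. By Lemma 5, almost surely they are non-zero and (C2) holds.

Now negate all outgoing weights of one neuron $j\in J$. This preserves the distribution of $\theta$. Since $j$ outputs $0$ on $H_J$, no preactivation and no value of $e$ on $H_J$ changes. So the event and the chosen pattern stay the same. The operation negates $c_j$ and fixes the other coefficients.

Conditionally on the event, the signs of $c_1,\dots,c_s$ are therefore uniformly distributed. Both signs occur with probability $1-2^{1-s}$. One of them then occurs at least $m_0$ times, and a neuron of the other sign serves as $j_0$ in (C3). ∎

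**Lemma 8.** *For fixed $s$ and $D$, we have $\Pr(\Omega_0)\to1$ as $M\to\infty$, uniformly in the variances.*

The proof is in Appendix A.2.

**Proof of Theorem 1.** For part 1, take the parameters that have a crease of order $m_0$ at level $0$. By Lemma 4 and Theorem 3, this set is open and its rational members are unverifiable as claimed. By Lemmas 7 and 8, its complement has probability at most $2^{1-s}+o(1)$ for every fixed $s\ge2m_0-1$. This probability therefore tends to $0$.

For part 2, allow creases at any level, and let $s=\lfloor(M-1)/2\rfloor$. Almost surely $H_J$ has dimension $n-s$. Choose a point $x_0\in H_J$ and a unit vector $f$ parallel to $H_J$, depending only on $(a_j,b_j,\beta_j)_{j\in J}$.

At $x_0$, the other $w-s$ first-layer neurons are active independently with probability $1/2$. So are the neurons of each later layer, given that the previous layer is non-zero. Hence $x_0$ is alive with probability at least $1-D2^{s-w}$. In that case some segment $[x_0,x_0+f/i]$ with integer $i\ge1$ is alive, and Lemma 6 gives $\Omega$ almost surely. By Lemma 7, the total failure probability is at most
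$$D2^{s-w}+2^{1-s}\le(D+4)2^{-M/2}.\qquad∎$$

## 6 Summary and Applicability of Results

The undecidability found by Sälzer and Lange does not depend on specially chosen weights. It holds for the typical individual graph classifier, on cycles, and inside arbitrarily small sets of labels. A complete verifier for graph classifiers therefore cannot be obtained by excluding a small set of bad networks, or by tailoring the verifier to one network.

**Dependency on the GNN model.** On cycles, mean aggregation equals sum aggregation with halved weights, so all results cover it. For several output classes, they apply to the difference of two scores. Theorem 2 does not refer to how the weights were obtained, and Theorem 3 can be checked on any particular trained network. We make no empirical claim about how often training produces creases.

Condition (C2) needs separate weights for a node and its neighbours. Architectures that tie these weights, such as GCN and GIN, are not covered. Neither are smooth activations. All arithmetic inside the network is exact, also in Corollary 2.

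**Dependency on the specifications.** The results transfer to every specification language that can describe $X$-cycles. Under sum readout, deleting one edge of a cycle changes the output by a bounded amount. So the distinction between a bounded and an unbounded worst case is also undecidable for paths, and for connected graphs of degree at most two. Under mean readout, violations may be arbitrarily small, and we do not exclude verification up to a tolerance.

The use of both signs in (C3) cannot be avoided for convex sets near $x^*$. Suppose the readout is the mean and $c_j\ge0$ for all $j\in J$. Then $E$ is convex and invariant under rotation of the cycle. Its minimum is attained at a constant labelling, which gives a linear program. Its maximum is attained with all labels at vertices of $X$, which gives a maximum mean cycle problem in a finite graph. Both are decidable.

Finally, our networks are typical, but the hard polytopes are adapted to them. We leave open whether typical networks remain unverifiable when the labels range over an axis-parallel box, and what the least possible value of $m_0$ is.

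## A Proof Details

### A.1 Proving That Negative Cost Implies Acceptance

We prove part 2 of Lemma 1. Take a chain over $Y_\omega$, and fix for each node a tile containing its entry. This gives each node a colour $\chi_v$, expected neighbour colours $\chi_v^-$ and $\chi_v^+$, and values $\pi_v$ and $\xi_v$. Put $\delta_v=\xi_{v-1}+\xi_{v+1}-\pi_v$. The defect of $v$ is
$$\big|\kappa(\chi_{v-1})+\kappa(\chi_{v+1})-\kappa(\chi_v^-)-\kappa(\chi_v^+)+\delta_v\big|,\qquad\text{where }|\delta_v|\le3R.$$
All codes are multiples of $3R+1$, so they cancel whenever the defect is below $1$. A sum of two powers of two determines its summands. Hence in this case the neighbours have the colours $\chi_v^-$ and $\chi_v^+$ in some order, and the defect is $|\delta_v|$.

Call the nodes of colour $(\rho,3)$ *start nodes*. Only they can have $r_v\neq0$. Each start node has two *arcs*, one for each direction around the cycle. An arc begins at the start node and ends just before the next start node, which may be the same node. Every node lies in at most one arc of each direction.

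**Claim.** *If a start node has parameter $\varepsilon>0$ and both of its arcs have total defect below $\varepsilon/(2B)$, then $U$ accepts $\omega$.*

The claim implies part 2. If $U$ does not accept $\omega$, each start node $v$ has an arc of total defect at least $2|r_v|$. Summing over start nodes counts each defect at most twice. So the total defect is at least $\sum_v|r_v|$.

*Proof of the claim.* Number the start node $0$, and orient the cycle so that node $-1$ has colour $(\rho,2)$. Phases increase by one modulo $3$ along the control graph, so a predecessor of a colour is never also its successor. By induction, the colours of the forward arc follow a walk in the control graph up to the next start node. They therefore spell instructions $\iota_0,\dots,\iota_{T-1}$ followed by $\rho$, whose states lead from the initial to the accepting state. It remains to show that each instruction pops the correct symbol.

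Put $\tilde x_i=\xi_{3i}$ and $\tilde y_i=\xi_{3i+1}$. The table gives $\tilde x_0=0$, $\tilde y_0=\mathrm{val}(\omega)+\varepsilon+\delta_0$ and $\xi_{3i+2}=-\mu_i\tilde y_i-\tilde x_i+\delta_{3i+1}$. Substituting into the equations of the next two nodes yields
$$\tilde x_{i+1}=\tilde x_i/\mu_i+\alpha_i+\eta_i,\qquad \eta_i=\delta_{3i+2}-\delta_{3i+1}/\mu_i,$$
$$\tilde y_{i+1}=\mu_i\tilde y_i+\alpha_i'+\eta'_i,\qquad \eta'_i=\delta_{3i+3}-\mu_i\delta_{3i+2}.$$
Since $\mu_i\in\{B,1/B\}$, the bound on the total defect implies
$$\sum_i|\eta_i|<\frac\varepsilon2,\qquad|\delta_0|+\sum_i|\eta'_i|<\frac\varepsilon2.\tag{1}$$

We show by induction on $i$ that $\iota_0,\dots,\iota_{i-1}$ is a legal run on $\omega$ and that
$$\varepsilon B^{\hat h_i}\le2\gamma B=\frac1{2B}.\tag{2}$$
Here $h_i\ge0$ is the height of the left stack after $i$ steps, and $\hat h_i=\max_{j\le i}h_j$. For $i=0$, (2) follows from $\varepsilon\le\gamma$.

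Assume the statement for some $i<T$, and let $(x_i,y_i)$ be the true stack values. Since $\mu_j=B^{h_{j+1}-h_j}$ for $j<i$, we have
$$\tilde x_i-x_i=\sum_{j<i}B^{h_{j+1}-h_i}\eta_j,\qquad \tilde y_i-y_i=B^{h_i}\Big(\varepsilon+\delta_0+\sum_{j<i}B^{-h_{j+1}}\eta'_j\Big).$$
With (1) and (2), the second identity gives
$$\tfrac12\varepsilon B^{h_i}\le\tilde y_i-y_i\le\tfrac32\varepsilon B^{h_i}<\frac1B.\tag{3}$$

Suppose $\iota_i$ is a right instruction popping $s$. Then $\tilde y_i\in I_s$. The intervals are at least $1/B$ apart, so by (3) the true top symbol is $s$.

We check (2) for $i+1$. It is clear if $\hat h_{i+1}=\hat h_i$. If $\hat h_{i+1}\le|\omega|$, it follows from $\varepsilon\le\gamma B^{-|\omega|}$. Otherwise the head passes a new cell beyond the input, so $s=0$, $y_i=0$ and $\tilde y_i\le\gamma$. Then (3) gives $\varepsilon B^{h_i}\le2\gamma$, which is (2) for $\hat h_{i+1}=h_i+1$.

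Suppose $\iota_i$ is a left instruction popping $s\in\Gamma$. Then $B\tilde x_i-s+\eta_i=\tilde x_{i+1}\in[0,1]$, so $\tilde x_i+\eta_i/B\in I_s$. By (1) and (2), this number differs from $x_i$ by at most $B^{\hat h_i}\sum_{j\le i}|\eta_j|<1/B$. So the left stack is non-empty and has top $s$. Moreover $\hat h_{i+1}=\hat h_i$, so (2) persists.

This completes the induction, and $U$ accepts $\omega$. ∎

### A.2 Proving That the Decision Boundary Meets $H_J$

We prove Lemma 8. Fix an integer $K\geq2$, and let $n\ge s+K$ and $w>s$. Almost surely $H_J$ has dimension $n-s$. Choose $x_0\in H_J$ and orthonormal vectors $f_1,\dots,f_K$ parallel to $H_J$, as measurable functions of $(a_j,b_j,\beta_j)_{j\in J}$.

*Step 1: both signs occur.* Let $e^\infty$ be the function computed by $N^\circ$ with all biases deleted. Then $e(x_0+Rf_i)/R\to e^\infty(f_i)$ as $R\to\infty$. By positive homogeneity, rescaling the variance of a layer of $N^\circ$ does not affect the law of the signs of $e^\infty$.

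Evaluate this bias-free network at $f_1,\dots,f_K$. The neurons in $J$ output $0$. The other first-layer preactivations are independent, identically distributed centred Gaussians, whatever $n$ is. Given the outputs of a layer, the neurons of the next layer have independent centred Gaussian vectors of $K$ preactivations. Their covariance is proportional to the Gram matrix of those outputs.

Apply the law of large numbers layer by layer. As $w\to\infty$, the suitably scaled Gram matrix of layer $i$ converges in probability to the matrix with diagonal entries $1$ and off-diagonal entries $\varrho_i$, where
$$\varrho_0=0,\qquad\varrho_{i+1}=2\,\mathbb E[\operatorname{re}(Z)\operatorname{re}(Z')]$$
for standard Gaussians $Z,Z'$ with correlation $\varrho_i$. Since $1-\varrho_{i+1}=\mathbb E[(\operatorname{re}(Z)-\operatorname{re}(Z'))^2]$, induction gives $0\le\varrho_D<1$.

After scaling, $(e^\infty(f_i))_{i\le K}$ therefore converges in law to
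$$\big(\sqrt{\varrho_D}\,Z_0+\sqrt{1-\varrho_D}\,Z_i\big)_{i\le K},$$
with independent standard Gaussians $Z_0,\dots,Z_K$. Let $\epsilon_K$ be the probability that these $K$ numbers all have the same sign. Conditioning on $Z_0$ and dominated convergence show that $\epsilon_K\to0$.

For each architecture and choice of variances, fix a deterministic $R$ so large that, with probability at least $1-1/w$, each $e(x_0+Rf_i)$ has the sign of $e^\infty(f_i)$ whenever the latter is non-zero. Then $e$ takes both signs on the points $x_0+Rf_i$ with probability at least $1-\epsilon_K-o(1)$.

*Step 2: the segments between these points are alive.* Fix one of the fewer than $K^2$ segments and a hidden layer $i$. Condition on $(a_j,b_j,\beta_j)_{j\in J}$ and on all earlier layers, and suppose that each earlier layer has an active neuron at every point of the segment. The input of layer $i$ is affine on each of at most $(w+1)^{i-1}$ pieces.

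On one piece, the preactivations of the at least $w-s$ neurons outside $J$ are independent, symmetrically distributed affine functions. Each is almost surely non-zero at any given point. So almost surely each has at most one zero, and no two share a zero. They thus produce at most $2w+1$ sign vectors, each with at most one zero entry.

Negating these functions independently at random preserves their joint law. After this, each of the sign vectors lacks a positive entry with probability at most $2^{1+s-w}$. A union bound shows that all segments are alive, except with probability at most
$$K^2D(w+1)^{D-1}(2w+1)\,2^{1+s-w}=o(1).$$

*Step 3: conclusion.* With probability at least $1-\epsilon_K-o(1)$, one of the segments is alive and $e$ has opposite signs at its ends. It then contains a zero $x$ of $e$. By Lemma 6 with $t=0$, almost surely $J(x)=J$, so $\Omega_0$ holds. Since $K$ was arbitrary, $\Pr(\Omega_0)\to1$. ∎
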